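\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qr}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bO}{\mathrm{O}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title[Shortest multiples and random circulant lattices]
{Shortest integer multiples of Kac polynomials and shortest vectors of random circulant lattices under finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

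\begin{abstract}
We ask whether a random polynomial is the shortest of its integer multiples, and whether the rows of a random circulant matrix are the shortest vectors of the lattice they span. Let $G_n$ be a Kac polynomial with $n$ iid real coefficients of mean $\mu$ and finite variance $\sigma^2>0$. For fixed $\rho\in(0,1/4)$ and $\delta\in(0,1)$ we prove that, with probability tending to one,
\[
\|G_nh\|_2^2\geq(1-\delta)\,\sigma^2n\,\min\{\|h\|_2^2,n^{2\rho}\}
\]
for all integer polynomials $h$, of any degree. The same bound holds for the action of the associated circulant matrix on integer vectors. Hence, with probability tending to one, both questions have a positive answer if $|\mu|<\sigma$ and a negative answer if $|\mu|>\sigma$. The main tool is a finite analogue of Pisot's theorem for trigonometric polynomials whose values are close to integers.
\end{abstract}
\maketitle

\section{Introduction}
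An old question in Diophantine approximation is how close to the integers a sum of few exponentials can stay. Pisot \cite{Pisot} showed that if $\theta>1$, $\lambda\neq0$ and the distances from $\lambda\theta^j$ to $\Z$ are square summable, then the nearest integers satisfy a linear recurrence. A finite form of the question lies behind the {\it least common denominator} of Rudelson and Vershynin \cite{RV}. Barrera and Manrique \cite{BM} estimated the distance from a single sampled cosine to the integer lattice. From this and a Salem--Zygmund inequality they obtained lower bounds for the minimum modulus of a {\it Kac polynomial} and for the smallest singular value of a {\it random circulant matrix}.

Both quantities measure how much a random convolution can shrink a real vector. In this manuscript we ask how much it can shrink an {\it integer} vector. Our answer rests on a version of Pisot's theorem for sums of many cosines.

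\subsection{Multiples of Kac polynomials}
For a polynomial $h$, let $\|h\|_2$ be the Euclidean norm of its coefficients. A polynomial may have integer multiples much shorter than itself: $1+z+\cdots+z^{n-1}$ has norm $\sqrt n$ and divides $z^n-1$. Filaseta, Robinson and Wheeler \cite{FRW} proved that the least norm of a non-zero integer multiple of an irreducible integer polynomial is effectively computable. This is not obvious, since the degree of the multiplier is unrestricted. A minimum of the same kind governs the error rate of maximum likelihood decoding for a channel with intersymbol interference \cite{Forney}.

Consider the Kac polynomial
\[
G_n(z)=\sum_{j=0}^{n-1}\xi_jz^j,
\]
where the $\xi_j$ are iid real random variables. The infimum of $\|G_nh\|_2/\|h\|_2$ over non-zero {\it real} polynomials $h$ equals $\min_{|z|=1}|G_n(z)|$. Konyagin and Schlag \cite{KS} bounded this minimum from below for random signs, and more general centered coefficients are treated in \cite{BM,BM2}. Cook and Nguyen \cite{CN} found its limit law, at scale $n^{-1/2}$, for centered sub-Gaussian coefficients. Thus a real multiplier of norm one can shorten $G_n$ by a factor of order $n$.

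For non-zero {\it integer} $h$, the best lower bound we know of is Landau's inequality $\|G_nh\|_2\geq M(G_nh)\geq M(G_n)$, where $M$ is the Mahler measure. For random signs, Choi and Erd\'elyi \cite{CE} showed that the mean of $M(G_n)/\sqrt n$ tends to $e^{-\gamma/2}=0.749\ldots$, where $\gamma$ is Euler's constant. This leaves room for multiples a quarter shorter than $G_n$. We show that with high probability there are none. Indeed, for centered coefficients of finite positive variance, every non-zero integer multiple other than $\pm z^jG_n$ is longer than $G_n$ by a factor of at least $\sqrt2-\mathrm{o}(1)$.

\subsection{Random circulant matrices}
Let $\cC_n=\mathrm{circ}(\xi_0,\ldots,\xi_{n-1})$ be the matrix whose rows are the cyclic shifts of $(\xi_0,\ldots,\xi_{n-1})$. If $\cC_n$ is invertible, its rows span a {\it cyclic lattice}. Such lattices were brought into cryptography by Micciancio \cite{Mic}. Fukshansky and Sun \cite{FS} counted the well-rounded ones in a fixed dimension, and Wan \cite{Wan} proved that the shortest vector problem for cyclic lattices is NP-hard.

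A close relative is the ideal generated by a random small element of a cyclotomic ring. Cramer, Ducas, Peikert and Regev \cite{CDPR} showed how to single out such an element among its multiples by cyclotomic units. Their analysis concerns generators, and not the other elements of the ideal. Shortest vectors are well understood for a different model, that of Haar-random module lattices of higher rank \cite{GSVV}. To our knowledge, the shortest vectors of the lattice spanned by $\cC_n$ have not been determined before, even for Gaussian entries.

Spectral estimates alone do not settle the matter. For centered entries with $2+\epsilon$ moments, the smallest singular value of $\cC_n$ is of order one \cite{BM3}, whereas the rows have length of order $\sqrt n$. For sub-Gaussian entries, the restricted isometry property \cite{KMR} controls $\|\cC_nh\|_2$ when $h$ is sparse. The difficulty is to exclude a dense integer vector lying close to the span of the eigenvectors with small eigenvalues. We do this for all large $n$, prime or not, assuming only a finite positive variance.

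Section~\ref{sec:main} contains the statements. In Section~\ref{sec:pisot} we prove the analogue of Pisot's theorem. We apply it to circulant matrices in Section~\ref{sec:circ}, and pass to Kac polynomials in Section~\ref{sec:kac}. The shortest vectors are identified in Section~\ref{sec:cor}. Two probabilistic lemmas are proved in the appendix.

\section{Main results}\label{sec:main}

\subsection{A finite analogue of Pisot's theorem}
Write $e(x)=e^{2\pi ix}$. Vectors $f\in\R^N$ are indexed by $\Z_N=\Z/N\Z$, and we set
\[
\widehat f(k)=\sum_{j\in\Z_N}f(j)e(jk/N),\qquad\text{so that}\qquad
\|f\|_2^2=\frac1N\sum_{k\in\Z_N}|\widehat f(k)|^2 .
\]
The {\it frequencies} of $f$ are the $k\in\Z_N$ with $\widehat f(k)\neq0$.

\begin{theorem}[Rounding creates few frequencies]\label{thm:pisot}
Let $N\geq3$ and $m\geq1$ be integers. Let $f\in\R^N$ have at most $m$ frequencies, and let $L\geq\log(N(1+\|f\|_\infty))$. If $g\in\Z^N$ satisfies
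\[
\|f-g\|_\infty\leq\frac12\qquad\text{and}\qquad\|f-g\|_2^2\leq\frac{N}{1000\,mL^2},
\]
then $g$ has at most $16mL$ frequencies.
\end{theorem}

If $N$ is prime, a non-constant integer vector has at least $N-1$ frequencies. For $16mL<N-1$ the theorem then says that either $f$ rounds to a constant or $\mathrm{dist}(f,\Z^N)^2>N/(1000mL^2)$. This is an estimate of the kind used in Section~4 of \cite{BM} for one cosine. Here any set of $m$ frequencies is allowed, and the amplitude enters only through its logarithm. The order $N/m$ cannot be increased, as one sees from the partial Fourier sums of the indicator of an interval of length $\lfloor N/2\rfloor$.

\subsection{Random circulant matrices}
It is useful to allow padding with zeros. For $N\geq n$, let
\[
\cC_{n,N}=\mathrm{circ}(\xi_0,\ldots,\xi_{n-1},0,\ldots,0)
\]
be of size $N\times N$, so that $\cC_n=\cC_{n,n}$. Identify $h\in\R^N$ with $\sum_{j=0}^{N-1}h(j)z^j$. Then $\cC_{n,N}^Th$ is the remainder of $G_nh$ modulo $z^N-1$. Circulant matrices are normal, so $\|\cC_{n,N}h\|_2=\|\cC_{n,N}^Th\|_2$.

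\begin{theorem}\label{thm:circ}
Let $\{\xi_j:j\geq0\}$ be iid real random variables with finite variance $\sigma^2>0$. Fix $\rho\in(0,1/4)$ and $\delta\in(0,1)$, and let $n\leq N\leq n^7$. With probability $1-\bO(n^{-c})$,
\begin{equation}\label{eq:circ}
\|\cC_{n,N}h\|_2^2\geq(1-\delta)\,\sigma^2n\,\min\{\|h\|_2^2,n^{2\rho}\}\qquad\text{for all }h\in\Z^N .
\end{equation}
Here $c>0$ depends only on $\rho$, and the implicit constant depends only on $\rho$, $\delta$ and the law of $\xi_0$.
\end{theorem}

\begin{remark}
Some restriction on $\rho$ is needed. For standard Gaussian entries, with high probability $\|\cC_n\|=\bO(\sqrt{n\log n})$ and there is a real unit vector $v$ with $\|\cC_nv\|_2\leq\log n$. If $\rho>1/2$, rounding $n^\rho v$ gives an integer vector $h$ with $\|h\|_2\sim n^\rho$ and $\|\cC_nh\|_2=\mathrm{o}(n^{1/2+\rho})$, so \eqref{eq:circ} fails. We do not settle the range $1/4\leq\rho\leq1/2$. Any $\rho>0$ suffices for the corollaries below.
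\end{remark}

\subsection{Kac polynomials}
In the next theorem there is no bound on the degree or on the coefficients of the multiplier.

\begin{theorem}\label{thm:kac}
Let $\{\xi_j:j\geq0\}$ be iid real random variables with finite variance $\sigma^2>0$. Fix $\rho\in(0,1/4)$ and $\delta\in(0,1)$. With probability $1-\bO(n^{-c})$,
\begin{equation}\label{eq:kac}
\|G_nh\|_2^2\geq(1-\delta)\,\sigma^2n\,\min\{\|h\|_2^2,n^{2\rho}\}\qquad\text{for all }h\in\Z[z].
\end{equation}
The constants depend on the same quantities as in Theorem~\ref{thm:circ}.
\end{theorem}

\subsection{Shortest vectors}
Let $\mathcal R$ be one of the rings $\Z[z]$, $\Z[z]/(z^n-1)$ and $\Z[z]/(z^n+1)$. In the last two cases, the norms of $h\in\mathcal R$ and of $G_nh$ are those of the remainders of degree less than $n$.

\begin{corollary}\label{cor:short}
Let $\{\xi_j:j\geq0\}$ be iid real random variables with mean $\mu$ and finite variance $\sigma^2>0$. For each of the three choices of $\mathcal R$,
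\[
\frac1n\inf_{h\in\mathcal R\setminus\{0\}}\|G_nh\|_2^2\longrightarrow\min\{\sigma^2+\mu^2,\,2\sigma^2\}\qquad\text{in probability.}
\]
Moreover, with probability tending to one, the infimum is attained and the following hold.
\begin{enumerate}
\item If $|\mu|<\sigma$, the minimizers are exactly the monomials $\pm z^j$. In particular, the shortest non-zero integer combinations of the rows of $\cC_n$ are the rows and their negatives.
\item If $|\mu|>\sigma$, every minimizer has the form $\pm z^i\pm z^j$ with two distinct terms.
\end{enumerate}
\end{corollary}

For example, a polynomial with iid Bernoulli$(p)$ coefficients in $\{0,1\}$ is, with high probability, the shortest of its non-zero integer multiples if $0<p<1/2$, and is not if $1/2<p<1$.

When $n$ is a power of two and $\zeta=e^{i\pi/n}$, the third ring is $\Z[\zeta]$, and the norm in its canonical embedding is $\sqrt n$ times the coefficient norm. Hence the following is a special case.

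\begin{corollary}
Let $\{\xi_j:j\geq0\}$ be iid and integer valued, with mean $\mu$ and finite variance $\sigma^2>\mu^2$. As $n\to\infty$ along powers of two, with probability tending to one, the shortest non-zero elements of the ideal $G_n(\zeta)\Z[\zeta]$ are exactly the $2n$ numbers $\zeta^jG_n(\zeta)$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:pisot}. Trigonometric polynomials with nearly integer values}\label{sec:pisot}
Pisot's proof shows that certain integer Hankel determinants are less than one in modulus, and therefore vanish. We use the same principle with randomly chosen rows and columns. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. Recall that, by the Cauchy--Binet formula, a real matrix of rank $R$ with non-zero singular values $s_1\geq\cdots\geq s_R$ satisfies
\begin{equation}\label{eq:CB}
s_1^2\cdots s_R^2=\text{sum of the squares of its $R\times R$ minors}.
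\end{equation}
We begin with two claims.

\medskip
\noindent{\bf Claim 1.} {\it Let $H$ be an integer matrix with $\|H\|\leq e^L$, where $L\geq1$. Let $F$ be a real matrix of the same size with $\rank F\leq m$. Then}
\[
\rank H\leq3mL+\|H-F\|_{\HS}^2 .
\]
\begin{proof}
Let $R=\rank H$. We may assume that $R>m$. By \eqref{eq:CB}, the singular values of $H$ satisfy $s_1\cdots s_R\geq1$. By the Eckart--Young theorem, $\sum_{i>m}s_i^2\leq\|H-F\|_{\HS}^2$. Since $\log x\leq x-1$,
\[
0\leq\sum_{i=1}^R\log s_i^2\leq2mL+\sum_{i=m+1}^R(s_i^2-1)\leq2mL+\|H-F\|_{\HS}^2-(R-m).\qedhere
\]
\end{proof}

For $g\in\R^N$, let $H_g=[g(x-y)]_{x,y\in\Z_N}$. Its singular values are the numbers $|\widehat g(k)|$, so its rank is the number of frequencies of $g$.

\medskip
\noindent{\bf Claim 2.} {\it If $g$ has $R\geq1$ frequencies, then a subspace of $\R^N$ of dimension $i$ contains at most $iN/R$ of the $N$ rows of $H_g$, counted with multiplicity. The same holds for the columns.}
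\begin{proof}
By Fourier inversion, row $x$ has coordinates $e(-kx/N)$ with respect to the independent vectors $y\mapsto N^{-1}\widehat g(k)e(ky/N)$, where $k$ runs over the frequencies of $g$. By the Vandermonde determinant, any $R$ cyclically consecutive rows are independent. So each of the $N$ cyclic intervals of length $R$ contains at most $i$ indices of rows in the subspace. Every index lies in $R$ of these intervals, which gives the bound. For the columns, replace $g(x)$ by $g(-x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pisot}]
Note that $L\geq\log N>1$. Suppose that $g$ has $R>16mL$ frequencies, and put
\[
u=f-g,\qquad t=\lceil16mL\rceil,\qquad\eta=\frac{t\|u\|_2^2}{N}.
\]
Then $u\neq0$ and $t\leq R\leq N$. Since $t\leq17mL$, the hypothesis gives $0<\eta\leq1/(36L)$.

Take any two lists $(x_i)$ and $(y_j)$, each of at most $N$ points of $\Z_N$, with repetitions allowed. The matrix $[g(x_i-y_j)]$ has norm at most $N\|g\|_\infty\leq e^L$, and $[f(x_i-y_j)]$ has rank at most $m$. Claim~1 yields
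\begin{equation}\label{eq:rank}
\rank\,[g(x_i-y_j)]\leq3mL+\sum_{i,j}u(x_i-y_j)^2 .
\end{equation}

\noindent{\it Step 1. We show that $\|u\|_\infty^2\leq3\eta$.}
Fix $x\in\Z_N$ and write $a=u(x)^2\leq1/4$. Let $y_1,\ldots,y_t$ be independent and uniform in $\Z_N$, and let $U=[u(x+y_i-y_j)]_{i,j\leq t}$. Every diagonal entry of $U$ equals $u(x)$, and every other entry has mean square $\|u\|_2^2/N$. Hence we may fix the $y_i$ so that
\[
\|U\|_{\HS}^2\leq t(a+\eta)\leq t/2 .
\]
Since $u=f-g$, inequality \eqref{eq:rank} with $x_i=x+y_i$ gives $\rank U\leq m+3mL+t/2\leq3t/4$. The modulus of the trace is at most the sum of the singular values, so
\[
t^2a=(\tr U)^2\leq\rank U\cdot\|U\|_{\HS}^2\leq\tfrac34t^2(a+\eta).
\]
Therefore $a\leq3\eta$.

\smallskip
\noindent{\it Step 2. We sample rows of $H_g$.}
Let $x_1,\ldots,x_t$ be independent and uniform in $\Z_N$. Let $r$ be the rank of the $t\times N$ matrix $[g(x_i-y)]_{i\leq t,\,y\in\Z_N}$. By Claim~2, its $(i+1)$-th row lies outside the span of the previous rows with probability at least $1-i/R\geq1-i/t$. Thus
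\begin{equation}\label{eq:Er}
\E r\geq\sum_{i=0}^{t-1}\Big(1-\frac it\Big)=\frac{t+1}2 .
\end{equation}
On the other hand, for $y\in\Z_N$ let $S_y=\sum_{i}u(x_i-y)^2$. By Step~1, $S_y/(3\eta)$ is a sum of independent variables with values in $[0,1]$, and its mean is $1/3$. The bound $e^v\leq1+(e-1)v$ on $[0,1]$ gives $\E e^{S_y/(3\eta)}\leq e^{(e-1)/3}<2$. Hence
\[
\Qr\Big(\max_yS_y>\frac14\Big)\leq2Ne^{-1/(12\eta)}\leq2Ne^{-3L}\leq\frac2{N^2}<\frac14 .
\]
If $\max_yS_y\leq1/4$, we apply \eqref{eq:rank} to $r$ independent columns. This gives $r\leq3mL+r/4$, that is, $r\leq4mL\leq t/4$. Since $r\leq t$ always, we obtain $\E r\leq t/4+t/4$. This contradicts \eqref{eq:Er}.
\end{proof}

\section{Proof of Theorem~\ref{thm:circ}. Random circulant matrices on integer vectors}\label{sec:circ}
After rescaling we may assume that $\sigma=1$. We take $n$ large. The letters $C$ and $c'$ denote positive constants that may change from line to line. They depend only on the law of $\xi_0$ and on the fixed parameters. Let $\T=\R/\Z$, $W_n(x)=G_n(e(x))$ and $X=(\xi_0,\ldots,\xi_{n-1})^T$.

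The plan is as follows. A vector $h$ violating \eqref{eq:circ} must have a small Fourier $\ell^1$ norm, and there are few such integer vectors. A union bound excludes them, except when the Fourier transform of $h$ is concentrated on a small set. In that case Theorem~\ref{thm:pisot} applies.

\subsection{Auxiliary lemmas}
The first two lemmas are proved in the appendix.

\begin{lemma}\label{lem:circle}
Fix $\varepsilon\in(0,1/4)$, and let $\nu$ be a deterministic probability measure on $\T$. With probability $1-\bO(n^{-\varepsilon/22})$, uniformly in $\nu$,
\[
\min_{x\in\T}|W_n(x)|\geq n^{-2}\qquad\text{and}\qquad\int_\T|W_n|^{-2}\ud\nu\leq n^{-1+\varepsilon}.
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
Fix $\delta\in(0,1)$. For every non-zero real positive semidefinite $n\times n$ matrix $B$,
\[
\Qr\big(X^TBX\leq(1-\delta)\tr B\big)\leq2\exp\big(-c'\tr B/\|B\|\big).
\]
\end{lemma}

The next lemma is an instance of Maurey's empirical method \cite{Pisier}. The same sampling argument was applied to Boolean functions in \cite{BS}.

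\begin{lemma}\label{lem:count}
For $A\geq1$, the set
\[
\mathcal W(A)=\Big\{h\in\Z^N:\frac1N\sum_k|\widehat h(k)|\leq A\Big\}
\]
has at most $\exp(33A^2\log^2(4N))$ elements.
\end{lemma}
\begin{proof}
Let $h\in\mathcal W(A)$. By Fourier inversion, $h$ lies in the convex hull of the $4N$ vectors
\[
j\mapsto\pm2A\cos(2\pi jk/N),\qquad j\mapsto\pm2A\sin(2\pi jk/N),\qquad k\in\Z_N .
\]
So $h$ is the mean of a random vector taking these values. Average $\ell=\lceil32A^2\log(4N)\rceil$ independent copies of it. By Hoeffding's inequality, the probability that the average differs from $h$ by $1/2$ or more in some coordinate is at most $2N\exp(-\ell/(32A^2))\leq1/2$. Hence $h$ is the unique nearest integer vector to one of at most $(4N)^\ell$ averages.
\end{proof}

For a divisor $d$ of $N$, let $J_d=\{k\in\Z_N:\gcd(k,N)=d\}$.

\begin{lemma}\label{lem:product}
Let $g\in\Z^N$ be non-zero, let $\Omega$ be its set of frequencies, and let $R=|\Omega|$. Then $\Omega$ is a union of sets $J_d$, and
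\[
\prod_{k\in\Omega}|\widehat g(k)|\geq(N/R)^R .
\]
\end{lemma}
\begin{proof}
The numbers $\widehat g(k)$, $k\in J_d$, are Galois conjugates, so they vanish simultaneously. By Claim~2, the number of ordered $R$-tuples of indices giving independent rows of $H_g$ is at least $\prod_{i=0}^{R-1}N(1-i/R)=R!\,(N/R)^R$. So at least $(N/R)^R$ index sets of size $R$ give independent rows, and likewise for columns. In a matrix of rank $R$, the minor formed by $R$ independent rows and $R$ independent columns is non-zero. Thus $H_g$ has at least $(N/R)^{2R}$ non-zero integer minors of order $R$, and \eqref{eq:CB} gives the inequality.
\end{proof}

\subsection{Reduction to a small set of vectors}
Set
\[
\varepsilon=\tfrac14-\rho,\qquad K=n^{2\rho},\qquad\tau=n^{1-2\varepsilon},\qquad A=(Kn^\varepsilon)^{1/2},
\]
and note that $K^2=n^{1-4\varepsilon}$. With $\lambda_k=W_n(k/N)$, Parseval's identity reads
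\begin{equation}\label{eq:parseval}
\|\cC_{n,N}h\|_2^2=\frac1N\sum_{k}|\lambda_k|^2|\widehat h(k)|^2 .
\end{equation}
We call $h\in\Z^N$ {\it exceptional} if it violates the inequality in \eqref{eq:circ}. An exceptional vector is non-zero and satisfies $\|\cC_{n,N}h\|_2^2<nK$. Define the event
\[
\mathcal G_n=\Big\{\frac1{|J_d|}\sum_{k\in J_d}|\lambda_k|^{-2}\leq n^{-1+\varepsilon}\ \text{ for every }d\mid N\Big\}.
\]
Since $N\leq n^7$, the number of divisors of $N$ is $n^{\mathrm{o}(1)}$. Applying Lemma~\ref{lem:circle} once for each divisor, we get
\begin{equation}\label{eq:good}
\Qr(\mathcal G_n^c)=\bO(n^{-\varepsilon/23}).
\end{equation}
On $\mathcal G_n$, the Cauchy--Schwarz inequality and \eqref{eq:parseval} show that every exceptional $h$ satisfies
\[
\frac1N\sum_k|\widehat h(k)|\leq\|\cC_{n,N}h\|_2\Big(\frac1N\sum_k|\lambda_k|^{-2}\Big)^{1/2}\leq A .
\]
So on $\mathcal G_n$ all exceptional vectors lie in the deterministic set $\mathcal W(A)$. By Lemma~\ref{lem:count},
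\begin{equation}\label{eq:entropy}
|\mathcal W(A)|\leq\exp(CKn^\varepsilon\log^2n).
\end{equation}

\subsection{Analysis of a fixed vector}
Fix a non-zero $h\in\mathcal W(A)$. Define a number $T(h)$ and a real positive semidefinite $n\times n$ matrix $B_h$ by
\[
T(h)=\frac1N\sum_k\min\{|\widehat h(k)|^2,\tau\},\qquad
v^TB_hv=\frac1N\sum_k\min\{|\widehat h(k)|^2,\tau\}\Big|\sum_{j=0}^{n-1}v_je(jk/N)\Big|^2 .
\]
By Parseval's identity and \eqref{eq:parseval},
\begin{equation}\label{eq:B}
\tr B_h=nT(h),\qquad\|B_h\|\leq\min\{\|\widehat h\|_\infty^2,\tau\},\qquad X^TB_hX\leq\|\cC_{n,N}h\|_2^2 .
\end{equation}
We distinguish three cases.

\subsubsection{Case 1. $\|h\|_2^2<4K$}
Since $h$ has integer coordinates, $\|\widehat h\|_\infty\leq\|h\|_1\leq\|h\|_2^2$. In particular $\|\widehat h\|_\infty^2\leq16K^2\leq\tau$. Therefore
\[
\tr B_h=n\|h\|_2^2\qquad\text{and}\qquad\frac{\tr B_h}{\|B_h\|}\geq\frac n{\|h\|_2^2}\geq\frac n{4K}\geq Kn^{2\varepsilon}.
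\]
If $h$ is exceptional, then $X^TB_hX\leq(1-\delta)\tr B_h$. Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:single}
\Qr(h\text{ is exceptional})\leq2\exp(-c'Kn^{2\varepsilon}).
\end{equation}

\subsubsection{Case 2. $T(h)\geq K$}
By \eqref{eq:B}, we have $\tr B_h\geq nK$ and $\tr B_h/\|B_h\|\geq nK/\tau=Kn^{2\varepsilon}$. Again an exceptional $h$ satisfies $X^TB_hX\leq(1-\delta)\tr B_h$, so \eqref{eq:single} holds.

\subsubsection{Case 3. $\|h\|_2^2\geq4K$ and $T(h)<K$}
We show that $h$ cannot be exceptional on $\mathcal G_n$. Define $f$ by
\[
\widehat f(k)=\widehat h(k)\ \text{ if }|\widehat h(k)|^2>\tau,\qquad\widehat f(k)=0\ \text{ otherwise}.
\]
The vector $f$ is real, because $|\widehat h(-k)|=|\widehat h(k)|$. From $T(h)<K$ we see that $\|h-f\|_2^2<K$, and that $f$ has at most $m=\lfloor NK/\tau\rfloor\geq1$ frequencies. Also $\|f\|_\infty\leq A\leq n$.

Let $g\in\Z^N$ be obtained by rounding each coordinate of $f$ to a nearest integer. Then
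\[
\|f-g\|_2\leq\|f-h\|_2<\sqrt K\qquad\text{and}\qquad\|h-g\|_2<2\sqrt K\leq\|h\|_2 .
\]
In particular $g\neq0$. Take $L=9\log n$. Since $N/m\geq\tau/K=Kn^{2\varepsilon}$, the hypotheses of Theorem~\ref{thm:pisot} hold for large $n$. So the set $\Omega$ of frequencies of $g$ has size $R\leq16mL$, and hence
\begin{equation}\label{eq:NR}
\frac NR\geq\frac{Kn^{2\varepsilon}}{144\log n}.
\end{equation}

Assume that $\mathcal G_n$ holds. Put $w_k=\min\{|\lambda_k|^2,n\}$ and
\[
\|v\|_w^2=\frac1N\sum_kw_k|\widehat v(k)|^2\qquad\text{for }v\in\R^N .
\]
By Lemma~\ref{lem:product}, $\Omega$ is a union of sets $J_d$. As $w_k^{-1}\leq|\lambda_k|^{-2}+n^{-1}$, the average of $w_k^{-1}$ over $\Omega$ is at most $2n^{-1+\varepsilon}$. Hence the geometric mean of $w_k$ over $\Omega$ is at least $n^{1-\varepsilon}/2$. The inequality between the arithmetic and geometric means, Lemma~\ref{lem:product} and \eqref{eq:NR} give
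\[
\|g\|_w^2\geq\frac RN\Big(\prod_{k\in\Omega}w_k|\widehat g(k)|^2\Big)^{1/R}
\geq\frac NR\cdot\frac{n^{1-\varepsilon}}2\geq\frac{n^\varepsilon}{288\log n}\,nK .
\]
If $h$ were exceptional, we would also have
\[
\|g\|_w\leq\|h\|_w+\|h-g\|_w\leq\|\cC_{n,N}h\|_2+\sqrt n\,\|h-g\|_2<3\sqrt{nK}.
\]
These two bounds are incompatible for large $n$.

\subsection{Conclusion}
On $\mathcal G_n$, every exceptional vector belongs to $\mathcal W(A)$ and falls under Case~1 or Case~2. By \eqref{eq:good}, \eqref{eq:entropy} and \eqref{eq:single}, the probability that an exceptional vector exists is at most
\[
\bO(n^{-\varepsilon/23})+2\exp\big(CKn^\varepsilon\log^2n-c'Kn^{2\varepsilon}\big)=\bO(n^{-\varepsilon/23}).
\]
All estimates are uniform in $n\leq N\leq n^7$. This proves Theorem~\ref{thm:circ}.\qed

\section{Proof of Theorem~\ref{thm:kac}. Integer multiples of Kac polynomials}\label{sec:kac}
Assume again that $\sigma=1$. By Theorem~\ref{thm:circ} and Lemma~\ref{lem:circle}, with probability $1-\bO(n^{-c})$ inequality \eqref{eq:circ} holds for $N=n^7$ and $\min_\T|W_n|\geq n^{-2}$. Suppose that on this event some $h\in\Z[z]$ violates \eqref{eq:kac}. Then
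\[
\|h\|_2^2\leq n^4\|G_nh\|_2^2\leq n^{5+2\rho}\leq n^6,
\]
so $h$ has at most $n^6$ non-zero coefficients. Dividing by a power of $z$, we may assume that $h(0)\neq0$.

Suppose that $h=h_1+z^bh_2$ with $b\geq\deg h_1+n$. Then $G_nh_1$ and $z^bG_nh_2$ have disjoint supports, so neither $\|h\|_2$ nor $\|G_nh\|_2$ depends on $b$ in this range. We may therefore shorten the gaps of $h$ until consecutive exponents differ by at most $n$. The new polynomial $h$ still violates \eqref{eq:kac}, and $\deg h\leq n(n^6-1)$. Thus $\deg(G_nh)<n^7=N$, and $\|G_nh\|_2=\|\cC_{n,N}h\|_2$. This contradicts \eqref{eq:circ}.\qed

\section{Proof of Corollary~\ref{cor:short}. Identification of the shortest vectors}\label{sec:cor}
Fix $\delta\in(0,1)$. We first check that in each of the three rings, with probability tending to one,
\begin{equation}\label{eq:three}
\|G_nh\|_2^2\geq(1-\delta)\sigma^2n\min\{\|h\|_2^2,3\}\qquad\text{for all }h\in\mathcal R .
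\end{equation}
For the first two rings this follows from Theorems~\ref{thm:kac} and~\ref{thm:circ}. For the third, let $\deg h<n$ and let $y$ be the remainder of $G_nh$ modulo $z^n+1$. Then $(1-z^n)y$ is the remainder of $G_n\cdot(1-z^n)h$ modulo $z^{2n}-1$. Multiplication by $1-z^n$ doubles both $\|h\|_2^2$ and $\|y\|_2^2$. So \eqref{eq:three} follows from Theorem~\ref{thm:circ} with $N=2n$.

Next, the law of large numbers gives, in probability and in each of the rings,
\[
\frac1n\|{\pm z^j}G_n\|_2^2=\frac1n\sum_{i=0}^{n-1}\xi_i^2\to\sigma^2+\mu^2
\]
and
\[
\frac1n\|(1-z)G_n\|_2^2=\frac1n\sum_{i=1}^{n-1}(\xi_i-\xi_{i-1})^2+\bO\Big(\frac{\xi_0^2+\xi_{n-1}^2}n\Big)\to2\sigma^2 .
\]
For the second limit, sum over even and odd $i$ separately.

Taking $\delta<1/3$ in \eqref{eq:three}, we see that with high probability the infimum may be restricted to $\|h\|_2^2\in\{1,2\}$. There $\|G_nh\|_2$ takes finitely many values, so the infimum is attained. The elements with $\|h\|_2^2=1$ are the monomials $\pm z^j$. By \eqref{eq:three} with $\delta$ arbitrarily small, and by the second limit, the minimum of $\|G_nh\|_2^2/n$ over $\|h\|_2^2=2$ tends to $2\sigma^2$ in probability. Comparing $\sigma^2+\mu^2$ with $2\sigma^2$ gives all the assertions.\qed

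\appendix
\section{Proofs of Lemma~\ref{lem:circle} and Lemma~\ref{lem:tail}}
For centered coefficients, the bound on the minimum modulus in Lemma~\ref{lem:circle} is much weaker than those in \cite{KS,BM,BM2}. We give a full proof because we need the integral bound and an arbitrary mean. The treatment of the arcs near rational points follows Konyagin and Schlag \cite{KS}. The differencing step is a simple form of an argument of Cook and Nguyen \cite{CN}.

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
Put $\kappa=\varepsilon/11<1/44$, and write $\langle x\rangle=\mathrm{dist}(x,\Z)$. Let
\[
\mathfrak M=\{x\in\T:\langle qx\rangle<n^{-1-5\kappa}\text{ for some integer }1\leq q\leq n^\kappa\}.
\]
Write $W_n=W_n^0+\mu D_n$, where $\mu=\E\xi_0$ and $D_n(x)=\sum_{j=0}^{n-1}e(jx)$. The Salem--Zygmund inequality for centered iid coefficients of finite variance states that $\E\|W_n^0\|_\infty\leq C\sqrt{n\log n}$; see Corollary~2 in \cite{Weber}. Hence the event
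\[
\mathcal E_n=\{\|W_n^0\|_\infty\leq n^{1/2+\kappa}\}
\]
has probability $1-\bO(n^{-\kappa/2})$. On $\mathcal E_n$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\|(W_n^0)'\|_\infty\leq2\pi n^{3/2+\kappa}\qquad\text{and}\qquad\|W_n'\|_\infty\leq Cn^2 .
\end{equation}

\noindent{\it Step 1. Points of $\mathfrak M$.}
For any $x$, either at least half of the numbers $|\cos(2\pi jx)|$, $0\leq j<n$, or at least half of the numbers $|\sin(2\pi jx)|$ are at least $1/\sqrt2$. Apply the Kolmogorov--Rogozin inequality \cite{Esseen} to the real or the imaginary part of $W_n^0(x)$. It gives
\[
\Qr(|W_n^0(x)|\leq r)\leq Crn^{-1/2}\qquad\text{for }r\geq1 .
\]
There are at most $n^{2\kappa}$ fractions $a/q\in\T$ with $q\leq n^\kappa$. So with probability $1-\bO(n^{-\kappa})$ we have $|W_n^0|>n^{1/2-3\kappa}$ at all of them. Each point of $\mathfrak M$ is within $n^{-1-5\kappa}$ of such a fraction. If $\mathcal E_n$ also holds, \eqref{eq:bern} gives $|W_n^0|\geq\frac12n^{1/2-3\kappa}$ on $\mathfrak M$.

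It remains to add $\mu D_n$ when $\mu\neq0$. Near a non-zero fraction, $|D_n(x)|\leq1/(2\langle x\rangle)\leq n^\kappa$. Near zero, $|D_n(x)|\geq n/2$, so $|W_n(x)|\geq|\mu|n/2-n^{1/2+\kappa}$. In all cases, with probability $1-\bO(n^{-\kappa/2})$,
\begin{equation}\label{eq:major}
|W_n(x)|\geq\tfrac14n^{1/2-3\kappa}\qquad\text{for all }x\in\mathfrak M .
\end{equation}

\noindent{\it Step 2. A small ball estimate outside $\mathfrak M$.}
We claim that
\begin{equation}\label{eq:ball}
\Qr(|W_n(x)|\leq r)\leq Cr^2n^{-1+10\kappa}\qquad\text{for }x\notin\mathfrak M\text{ and }r\geq n^{-2}.
\end{equation}
Let $z=e(x)$ and $k=\lfloor n/2\rfloor$. For $u\in\C$, put $F(u)=\sum_{j=0}^{n-1}\langle\re(uz^j)\rangle^2$. We use the elementary bound
\[
k-|D_k(y)|\geq c'k\min\{1,k^2\langle y\rangle^2\}.
\]
If $k\langle y\rangle\geq1$, it follows from $|D_k(y)|\leq1/(2\langle y\rangle)$. Otherwise it follows by keeping the terms with $|i-j|\leq k/2$ in $k^2-|D_k(y)|^2=\sum_{i,j<k}(1-\cos2\pi(i-j)y)$. Since $\langle2x\rangle\geq n^{-1-5\kappa}$, we obtain for $|u|\leq1/2$
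\begin{equation}\label{eq:smallu}
F(u)\geq\sum_{j<k}\langle\re(uz^j)\rangle^2=\sum_{j<k}\big(\re(uz^j)\big)^2\geq\frac{|u|^2}2\big(k-|D_k(2x)|\big)\geq c'|u|^2n^{1-10\kappa}.
\end{equation}

Now let $1/2<|u|\leq n^3$. By Dirichlet's theorem there is $q\leq n^\kappa$ with $\langle qx\rangle\leq n^{-\kappa}$. Also $\langle qx\rangle\geq n^{-1-5\kappa}$, because $x\notin\mathfrak M$. The integer $a=q\lceil n^{-1/4}/\langle qx\rangle\rceil$ satisfies $a\leq2n^{3/4+6\kappa}$ and $n^{-1/4}\leq\langle ax\rangle\leq2n^{-\kappa}$. Therefore
\[
n^{-1/4}\leq|1-z^a|\leq n^{-\kappa/2}.
\]
Let $\ell$ be the least positive integer for which $u'=u(1-z^a)^\ell$ has modulus at most $1/2$. Then $\ell\leq7/\kappa+1$, $|u'|\geq n^{-1/4}/2$, and $a\ell\leq n/2$. We have
\[
\re(u'z^j)=\sum_{i=0}^\ell(-1)^i\binom\ell i\re(uz^{j+ai}),
\]
so the triangle inequality gives $\sum_{j<k}\langle\re(u'z^j)\rangle^2\leq4^\ell F(u)$. Applying \eqref{eq:smallu} to $u'$, we conclude that
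\begin{equation}\label{eq:largeu}
F(u)\geq c'n^{1/2-10\kappa}\geq c'n^{1/4}\qquad\text{for }1/2<|u|\leq n^3 .
\end{equation}

Esseen's inequality in the plane \cite{Esseen} states that
\[
\Qr(|W_n(x)|\leq r)\leq Cr^2\int_{|u|\leq1/r}\prod_{j=0}^{n-1}\big|\E\,e\big(\xi_j\re(uz^j)\big)\big|\ud u,
\]
where $\mathrm{d}u$ is area measure. Let $\tilde\xi=\xi_0-\xi_1$, and choose $M\geq1$ with $p=\Qr(M^{-1}\leq|\tilde\xi|\leq M)>0$. Let $Y$ have the law of $\tilde\xi$ conditioned on this event. Using $v\leq e^{-(1-v^2)/2}$ and $1-\cos2\pi v\geq8\langle v\rangle^2$, we get for real $s$
\[
|\E\,e(s\xi_0)|\leq\exp\big(-\tfrac12\E(1-\cos2\pi s\tilde\xi)\big)\leq\exp\big(-4p\,\E\langle sY\rangle^2\big).
\]
By Jensen's inequality, the product above is at most $\E\exp(-4pF(Yu))$. After a change of variable, \eqref{eq:smallu} and \eqref{eq:largeu} bound its integral by
\[
M^2\int_{|u|\leq Mn^2}e^{-4pF(u)}\ud u\leq Cn^{-1+10\kappa}+Cn^4e^{-c'n^{1/4}} .
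\]
This proves \eqref{eq:ball}.

\smallskip
\noindent{\it Step 3. Conclusion.}
By \eqref{eq:bern}, we can choose a deterministic net of $\bO(n^4)$ points of $\T\setminus\mathfrak M$ with the following property. On $\mathcal E_n$, every value of $W_n$ on $\T\setminus\mathfrak M$ is within $n^{-2}$ of its value at a point of the net. By \eqref{eq:ball}, the probability that $|W_n|\leq2n^{-2}$ somewhere on the net is $\bO(n^{-1+10\kappa})$. Together with \eqref{eq:major}, this gives the bound on the minimum.

For $x\notin\mathfrak M$, estimate \eqref{eq:ball} also gives
\[
\E\min\{|W_n(x)|^{-2},n^4\}\leq\frac1n+\int_{1/n}^{n^4}\Qr\big(|W_n(x)|\leq s^{-1/2}\big)\ud s\leq Cn^{-1+10\kappa}\log n .
\]
By Fubini's theorem and Markov's inequality, with probability $1-\bO(n^{-\kappa}\log n)$,
\[
\int_{\T\setminus\mathfrak M}\min\{|W_n|^{-2},n^4\}\ud\nu\leq\tfrac12n^{-1+11\kappa}.
\]
The truncation at $n^4$ has no effect when $\min|W_n|\geq n^{-2}$. By \eqref{eq:major}, the integral of $|W_n|^{-2}$ over $\mathfrak M$ is at most $16n^{-1+6\kappa}$. Since $11\kappa=\varepsilon$, the lemma follows.
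\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We may assume that $\|B\|=1$. Put $T=\tr B$ and $\eta=\delta/6$. We may also assume that $\eta(1-\eta)T\geq1$, since otherwise the bound is trivial for small $c'$.

Let $\varphi(v)=\E e^{iv\xi_0}$. As $|\varphi(v)|^2=1-v^2+\mathrm{o}(v^2)$, there is $v_0>0$ such that $|\varphi(v)|\leq e^{-(1-\eta)v^2/2}$ for $|v|\leq v_0$. Let $\Gamma=(\Gamma_1,\ldots,\Gamma_n)$ be a standard Gaussian vector independent of $X$. Fix $t\in(0,\eta]$ so small that
\[
\E\big(\Gamma_1^2\mathbf 1_{\{|\Gamma_1|\leq v_0/(2t)\}}\big)\geq1-\eta .
\]
The function $\psi(v)=\min\{|v|,(v_0/t-|v|)_+\}$ is $1$-Lipschitz and equals $|v|$ for $|v|\leq v_0/(2t)$. Moreover,
\[
|\varphi(tv)|\leq\exp\big(-(1-\eta)t^2\psi(v)^2/2\big)\qquad\text{for all }v\in\R .
\]
Let $V=B^{1/2}\Gamma$ and $Z=(\sum_j\psi(V_j)^2)^{1/2}$. Then
\begin{equation}\label{eq:laplace}
\E e^{-t^2X^TBX/2}=\E e^{itV^TX}\leq\E\prod_j|\varphi(tV_j)|\leq\E e^{-(1-\eta)t^2Z^2/2}.
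\end{equation}
Each $V_j$ is a centered Gaussian variable with variance $B_{jj}\leq1$, so $\E Z^2\geq(1-\eta)T$. Also $Z$ is a $1$-Lipschitz function of $\Gamma$. The Gaussian Poincar\'e and concentration inequalities (Theorems~3.20 and~5.6 in \cite{BLM}) give $\mathrm{Var}(Z)\leq1$ and $\Qr(Z\leq\E Z-s)\leq e^{-s^2/2}$ for $s>0$. Hence
\[
\E Z\geq\sqrt{(1-\eta)T-1}\geq(1-\eta)\sqrt T
\qquad\text{and}\qquad
\Qr\big(Z\leq(1-2\eta)\sqrt T\big)\leq e^{-\eta^2T/2}.
\]
Since $t\leq\eta$ and $(1-\eta)(1-2\eta)^2\geq1-5\eta$, the right-hand side of \eqref{eq:laplace} is at most $2e^{-(1-5\eta)t^2T/2}$. Markov's inequality now yields
\[
\Qr\big(X^TBX\leq(1-6\eta)T\big)\leq2e^{-\eta t^2T/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} Barrera, G. \& Manrique, P.: Salem--Zygmund Inequality for Locally Sub-Gaussian Random Variables, Random Trigonometric Polynomials, and Random Circulant Matrices. arXiv:1610.05589.

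\bibitem{BM2} Barrera, G. \& Manrique, P.: Zero-Free Neighborhood around the Unit Circle for Kac Polynomials. arXiv:1807.11594.

\bibitem{BM3} Barrera, G. \& Manrique-Mir\'on, P.: The Asymptotic Distribution of the Condition Number for Random Circulant Matrices. arXiv:2109.02282.

\bibitem{BLM} Boucheron, S., Lugosi, G. \& Massart, P.: {\it Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BS} Bruck, J. \& Smolensky, R.: Polynomial Threshold Functions, $AC^0$ Functions, and Spectral Norms. {\it SIAM Journal on Computing} \textbf{21}, 1992, 33--42.

\bibitem{CE} Choi, S. \& Erd\'elyi, T.: Average Mahler's Measure and $L_p$ Norms of Littlewood Polynomials. {\it Proceedings of the American Mathematical Society, Series B} \textbf{1}, 2014, 105--120.

\bibitem{CN} Cook, N. \& Nguyen, H.: Universality of the Minimum Modulus for Random Trigonometric Polynomials. {\it Discrete Analysis} 2021:20.

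\bibitem{CDPR} Cramer, R., Ducas, L., Peikert, C. \& Regev, O.: Recovering Short Generators of Principal Ideals in Cyclotomic Rings. {\it EUROCRYPT 2016}, Lecture Notes in Computer Science \textbf{9666}, 559--585.

\bibitem{Esseen} Esseen, C.-G.: On the Concentration Function of a Sum of Independent Random Variables. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} \textbf{9}, 1968, 290--308.

\bibitem{FRW} Filaseta, M., Robinson, M. \& Wheeler, F.: The Minimal Euclidean Norm of an Algebraic Number is Effectively Computable. {\it Journal of Algorithms} \textbf{16}, 1994, 309--333.

\bibitem{Forney} Forney, G.: Maximum-Likelihood Sequence Estimation of Digital Sequences in the Presence of Intersymbol Interference. {\it IEEE Transactions on Information Theory} \textbf{18}, 1972, 363--378.

\bibitem{FS} Fukshansky, L. \& Sun, X.: On the Geometry of Cyclic Lattices. arXiv:1406.4470.

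\bibitem{GSVV} Gargava, N., Serban, V., Viazovska, M. \& Viglino, I.: Module Lattices and Their Shortest Vectors. arXiv:2510.12893.

\bibitem{KS} Konyagin, S. \& Schlag, W.: Lower Bounds for the Absolute Value of Random Polynomials on a Neighborhood of the Unit Circle. {\it Transactions of the American Mathematical Society} \textbf{351}, 1999, 4963--4980.

\bibitem{KMR} Krahmer, F., Mendelson, S. \& Rauhut, H.: Suprema of Chaos Processes and the Restricted Isometry Property. {\it Communications on Pure and Applied Mathematics} \textbf{67}, 2014, 1877--1904.

\bibitem{Mic} Micciancio, D.: Generalized Compact Knapsacks, Cyclic Lattices, and Efficient One-Way Functions. {\it Computational Complexity} \textbf{16}, 2007, 365--411.

\bibitem{Pisier} Pisier, G.: Remarques sur un R\'esultat non Publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle}, 1980--1981, expos\'e 5.

\bibitem{Pisot} Pisot, C.: La R\'epartition Modulo 1 et les Nombres Alg\'ebriques. {\it Annali della Scuola Normale Superiore di Pisa} \textbf{7}, 1938, 205--248.

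\bibitem{RV} Rudelson, M. \& Vershynin, R.: The Littlewood--Offord Problem and Invertibility of Random Matrices. {\it Advances in Mathematics} \textbf{218}, 2008, 600--633.

\bibitem{Wan} Wan, D.: Euclidean SVP is NP-Hard for Cyclic Lattices. arXiv:2609.16711.

\bibitem{Weber} Weber, M.: On a Stronger Form of Salem--Zygmund's Inequality for Random Trigonometric Sums with Examples. {\it Periodica Mathematica Hungarica} \textbf{52}, 2006, 73--104.

\end{thebibliography}
\end{document}
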